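# Minimax Guarantees for Quasi-Bayes in Weak GMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper evaluates decision rules in the Gaussian limit experiment for weakly identified GMM without a prior on the mean of the moments. We keep a prior on the structural parameter and take the worst case over all means whose identification strength, a nonlinear version of the concentration parameter per moment, is at least $\lambda$. For any continuous covariance function and any number of moments, a suitably tempered quasi-posterior has worst-case expected log score at least equal to the Bayes value of a Gaussian prior with strength $\lambda/\min\{1+3\lambda,5\}$. We prove a converse for all rules under an entropy condition, which holds in regular smooth models with many more moments than parameters. Under this condition, tempered quasi-Bayes is asymptotically minimax for the log score as $\lambda\to0$, whether or not the parameter can be estimated consistently. In the same limit, randomized sublevel sets of the continuously updated objective maximize worst-case average coverage at every volume, up to a factor $1+o(1)$ in strength. Without tempering, the log score can be arbitrarily worse than that of ignoring the data.

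## 1 Introduction

Classical efficiency theory does not say how to use a moment condition model when identification is weak. Andrews and Mikusheva (2022a), henceforth AM, reduce this question to a Gaussian process experiment whose nuisance parameter is the mean function of the moments. They obtain the quasi-Bayes approach of Chernozhukov and Hong (2003) as a limit of Bayes rules under increasingly diffuse Gaussian priors on that function, and recommend it on these grounds.

Being a limit of Bayes rules does not bound a rule's performance at any given data generating process. This paper asks what quasi-Bayes guarantees when the nuisance function is arbitrary, and whether any other rule can guarantee more.

No rule is informative when identification fails completely, so a guarantee must be indexed by identification strength. We measure strength by the smallest ratio, over the parameter space, of the population GMM objective to a variance determined by the covariance function. In homoskedastic linear IV this is a minimum-eigenvalue concentration parameter per instrument. Our main criterion is the logarithmic score, averaged over the researcher's prior on the structural parameter and minimized over mean functions of strength at least $\lambda$.

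We first prove a comparison inequality (Theorem 1). Raise the quasi-likelihood to a suitable power, which is close to $\lambda$ when $\lambda$ is small. At *every* mean function of strength at least $\lambda$, the resulting quasi-posterior scores at least as well as the exact posterior does *on average* under a Gaussian prior of strength $\lambda/\min\{1+3\lambda,5\}$. The inequality has no remainder. Its constants do not depend on the covariance function, the number of moments, the prior, or the dimension of the parameter.

We next show that these Gaussian priors are nearly least favorable when an entropy index is small (Theorem 2). The index tends to zero, for instance, in linear IV with $k$ instruments, $p=o(k)$ endogenous regressors, a bounded parameter space, and any reduced-form covariance with bounded condition number. When both the index and $\lambda$ tend to zero, tempered quasi-Bayes is asymptotically minimax, with the sharp constant. This covers the case of bounded $\lambda\sqrt k$, where the information in the data remains bounded. For general $\lambda$, the loss in strength is at most a factor $5+o(1)$. With a fixed number of moments we obtain a model-dependent factor, under a Lipschitz condition (Theorem 3).

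Two further results use the same least favorable priors, again as the index and $\lambda$ tend to zero. Randomized sublevel sets of the GMM objective maximize worst-case average coverage at every volume, up to a factor $1+o(1)$ in strength (Theorem 4). If $\lambda\sqrt k$ is bounded and the ratio defining strength is also bounded above by $(1+o(1))\lambda$, the tempered posterior mean of a bounded target is asymptotically minimax under squared error (Theorem 5).

These results support the continuously updated objective but not the diffuse-prior limit. The untempered quasi-posterior can score arbitrarily worse than the prior. All of our results concern the limit experiment, where the covariance function is known.

Section 2 defines strength and the minimax criterion. Section 3 states the comparison inequality, and Section 4 gives bounds for all rules and discusses earlier work. Section 5 treats set and point estimation, and Section 6 discusses tuning and scope. Proofs are in the Appendix.

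## 2 Minimax Problem for Weakly Identified GMM

### 2.1 Limit Experiment

Following AM, we observe an $\mathbb R^k$-valued Gaussian process $g(\cdot)\sim\mathcal{GP}(m,\Sigma)$ with continuous paths on a compact metric space $\Theta$. The process represents the sample moments scaled by $\sqrt n$. The covariance function $\Sigma$ is known and continuous, and $\Sigma(\theta,\theta)$ is nonsingular. The unknown mean $m$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $\Sigma$, and the structural parameter $\theta^*$ satisfies $m(\theta^*)=0$.

After premultiplying $g(\theta)$ by $\Sigma(\theta,\theta)^{-1/2}$, we may assume $\Sigma(\theta,\theta)=I_k$. The continuously updated objective and its population counterpart are then
$$Q(\theta)=|g(\theta)|^2,\qquad q_m(\theta)=|m(\theta)|^2.$$

Let $\Pi_\theta$ be the orthogonal projection of $\mathcal H$ onto $\{\Sigma(\cdot,\theta)b:b\in\mathbb R^k\}$. Observing $g$ is equivalent to observing $m+Z$, where $Z$ is standard Gaussian white noise on $\mathcal H$. In this notation $Q(\theta)=|\Pi_\theta(m+Z)|^2$, and the moment condition is $\Pi_{\theta^*}m=0$.

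### 2.2 Identification Strength

Let $\rho_1,\dots,\rho_k$ be the canonical correlations between $g(\theta)$ and $g(\theta^*)$, and set $s_j^2=1-\rho_j^2$. Define
$$d^2(\theta,\theta^*)=\sum_{j=1}^k s_j^2=\operatorname{tr}\big(\Pi_\theta(I-\Pi_{\theta^*})\big)=\tfrac12\|\Pi_\theta-\Pi_{\theta^*}\|_{HS}^2 .$$
This is the total variance of the part of $g(\theta)$ not explained by $g(\theta^*)$. The difference $Q(\theta)-Q(\theta^*)$ has mean $q_m(\theta)$ and variance $4q_m(\theta)+4d^2(\theta,\theta^*)$.

**Definition 1.** The set of mean functions with strength at least $\lambda$ at $\theta^*$ is
$$\mathcal M_{\theta^*}(\lambda)=\{m\in\mathcal H:\ m(\theta^*)=0,\ \ q_m(\theta)\ge\lambda d^2(\theta,\theta^*)\text{ for all }\theta\in\Theta\}.$$

The definition places no bound on the norm of $m$ and no restriction on the direction of $m(\theta)$. Since $m$ is $\sqrt n$ times the population moment function, multiplying strength by a constant corresponds to multiplying the sample size by that constant.

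**Example: Linear IV.** Suppose the $k\times(p+1)$ matrix of reduced-form and first-stage estimates is normal with mean $(F\theta^*,F)$ and nonsingular covariance $\Omega$. The moments are its product with $(1,-\theta')'$. With orthonormal instruments and homoskedastic errors,
$$\frac{q_m(\theta)}{d^2(\theta,\theta^*)}=\frac{t'F'Ft}{k\,t'\Omega_Vt},\qquad t=\theta-\theta^*,$$
where $\Omega_V$ is the variance of the first-stage errors after projecting out the structural error. For interior $\theta^*$, strength is the smallest eigenvalue of $\Omega_V^{-1}F'F/k$. Apart from that projection, this is the index used by Stock and Yogo (2005). $\square$

### 2.3 Guarantees

The researcher has a prior $\pi$ on $\theta^*$ and reports a distribution on $\Theta$, with density $p(\cdot|g)$ relative to $\pi$. The payoff is the logarithmic score $\log p(\theta^*|g)$. Reporting the prior earns zero, and a Bayesian maximizes the expected score by reporting the posterior.

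Let $\Gamma(\lambda)$ be the set of distributions for $(\theta^*,m)$ under which $\theta^*\sim\pi$ and $m\in\mathcal M_{\theta^*}(\lambda)$. The guarantee of a rule $p$ and the minimax value are
$$\mathcal G(p,\lambda)=\inf_{\gamma\in\Gamma(\lambda)}\mathbb E_\gamma[\log p(\theta^*|g)],\qquad \mathcal G^*(\lambda)=\sup_p\,\mathcal G(p,\lambda).$$
Thus the worst mean function may be chosen separately for each value of $\theta^*$.

## 3 Guarantees for Quasi-Bayes

### 3.1 Proportional Priors and Tempering

For $\eta>0$, define the tempered quasi-posterior density
$$p_\eta(\theta|g)=\frac{\exp\{-\eta Q(\theta)/2\}}{\int\exp\{-\eta Q(\tilde\theta)/2\}\,d\pi(\tilde\theta)}.$$
AM recommend $\eta=1$.

Our benchmark is a variant of their proportional prior. Given $\theta^*$, draw $m$ from $\mathcal{GP}(0,\lambda\Sigma)$ conditioned on $m(\theta^*)=0$. Equivalently, $m=\sqrt\lambda(I-\Pi_{\theta^*})\zeta$ for an independent white noise $\zeta$. We call this the *proportional prior of strength $\lambda$*, since $\mathbb E[q_m(\theta)|\theta^*]=\lambda d^2(\theta,\theta^*)$. Its draws lie outside $\mathcal H$ when $\mathcal H$ is infinite-dimensional, so our converse results use approximations supported on $\mathcal H$.

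Given $\theta^*$, the resulting law of $g$ differs from $\mathcal{GP}(0,(1+\lambda)\Sigma)$ only in that $g(\theta^*)$ has variance $I_k$ rather than $(1+\lambda)I_k$. The conditional law of the process given $g(\theta^*)$ is the same. The likelihood ratio is therefore
$$(1+\lambda)^{k/2}\exp\Big\{-\frac{\lambda}{2(1+\lambda)}Q(\theta^*)\Big\},$$
and the exact posterior is $p_\eta$ with $\eta=\lambda/(1+\lambda)$.

Let $\mathcal I_{\theta^*}(\lambda)$ be the expected score of this posterior given $\theta^*$, under the proportional prior. It is a Kullback–Leibler divergence and so is nonnegative. Its average $\mathcal I(\lambda)=\int\mathcal I_\theta(\lambda)d\pi(\theta)$ is the mutual information between $\theta^*$ and $g$.

### 3.2 Comparison Inequality

Define
$$J(\lambda)=\frac{\lambda^2}{1+\lambda},\qquad \Psi_{\theta^*}(x)=-\log\int e^{-xd^2(\theta,\theta^*)}d\pi(\theta).$$

**Theorem 1.** *In the experiment of Section 2.1, take any prior $\pi$, any $\theta^*\in\Theta$, any $\lambda>0$, and any $m\in\mathcal M_{\theta^*}(\lambda)$.*

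*(a) For $\eta=\lambda/(1+4\lambda)$,*
$$\mathbb E_m[\log p_\eta(\theta^*|g)]\ \ge\ \mathcal I_{\theta^*}\Big(\frac{\lambda}{1+3\lambda}\Big).$$

*(b) For $\eta=\lambda/(2+2\lambda)$,*
$$\mathbb E_m[\log p_\eta(\theta^*|g)]\ \ge\ \Psi_{\theta^*}\big(J(\lambda)/10\big)\ \ge\ \mathcal I_{\theta^*}(\lambda/5).$$

Part (b) adapts the bounds of Haussler and Opper (1997). Those bounds lose a constant factor even as $\lambda\to0$, and part (a) removes this loss.

The obstacle in part (a) is the cross term $2\langle\Pi_\theta m,Z\rangle$ in $Q(\theta)$. Definition 1 does not restrict how this term is correlated across $\theta$, and the quasi-posterior favors values where it happens to be negative. We bound this selection effect by the mutual information between the noise and a draw from the quasi-posterior. Two Gaussian inequalities then bound that information in terms of itself, with no reference to the size of $\Theta$.

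**Special Case: Two Parameter Values.** Let $\Theta=\{\theta^*,\theta\}$ with a uniform prior. Consider a sequence of models with $d=d(\theta,\theta^*)\to\infty$, $q_m(\theta)=\lambda d^2$, and $\lambda d\to\tau\in(0,\infty)$. By Theorem 1(b), the tempered score is bounded away from zero. For $D=Q(\theta)-Q(\theta^*)$, the untempered score is
$$\log2-\mathbb E\log(1+e^{-D/2})\le\log 2-\tfrac12\mathbb E[\max\{-D,0\}].$$
The central limit theorem gives $D/(2d)\Rightarrow N(\tau/2,1)$, so this score tends to $-\infty$. With probability bounded away from zero, the untempered quasi-posterior puts nearly all of its mass on the wrong value. $\square$

## 4 Bounds for All Decision Rules

### 4.1 Many Moments

For the proportional prior to be least favorable, its draws must have strength close to $\lambda$. This requires $q_m(\theta)/d^2(\theta,\theta^*)$ to concentrate uniformly in $\theta$. Consider the family of operators
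$$\mathcal T=\{0\}\cup\Big\{\frac{\Pi_\theta(I-\Pi_{\tilde\theta})}{d(\theta,\tilde\theta)}:\ d(\theta,\tilde\theta)>0\Big\},$$
whose nonzero members have Hilbert–Schmidt norm one. Let $N(t)$ be the smallest number of operator-norm balls of radius $t$ that cover $\mathcal T$, and define the entropy index
$$\mathfrak c=\int_0^\infty\sqrt{\log N(t)}\,dt .$$
This index depends only on $\Sigma$.

**Lemma 1.** *(a) If $\Theta$ is finite and distinct points satisfy $d\ge d_{\min}>0$, then $\mathfrak c\le\sqrt{2\log|\Theta|}/d_{\min}$.*

*(b) Let $\Theta$ be a convex subset of the ball of radius $K$ in $\mathbb R^p$. Suppose the first two derivatives of $\theta\mapsto\Pi_\theta$ are bounded by $K$ in operator norm, and $d(\theta,\tilde\theta)\ge\sqrt k\,|\theta-\tilde\theta|/K$. Then $\mathfrak c\le C_K\sqrt{p/k}$, where $C_K$ depends only on $K$.*

*(c) Linear IV with convex $\Theta$ satisfies the conditions in (b), with $K$ depending only on $\sup_\Theta|\theta|$ and the condition number of $\Omega$.*

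Part (c) allows heteroskedasticity, clustering, and serial correlation. Write $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

**Theorem 2.** *There is a universal constant $c_0\in(0,1/2]$ with the following property. Let $\varepsilon\in(0,1]$, suppose $\mathfrak c\le c_0\varepsilon$, and put $\alpha=2\exp(-c_0\varepsilon^2/\mathfrak c^2)$. Then for every $\pi$ and every $\lambda>0$, the set $\Gamma(\lambda)$ is nonempty and*
$$\mathcal G^*(\lambda)\le\frac{\mathcal I((1+\varepsilon)\lambda)+h(\alpha)}{1-\alpha}.$$

Theorems 1 and 2 bound the minimax value on both sides by the same function $\mathcal I$. This gives our optimality result.

**Corollary 1.** *(a) Under the conditions of Theorem 2, let $\lambda_1=(1+\varepsilon)\lambda$ and*
$$\lambda^+=\frac{\lambda_1}{\max\{1-3\lambda_1,\,1/5\}}.$$
*For one of the two values of $\eta$ that Theorem 1 assigns to $\lambda^+$,*
$$\mathcal G(p_\eta,\lambda^+)\ge(1-\alpha)\,\mathcal G^*(\lambda)-h(\alpha).$$

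*(b) Along any sequence of models and priors with $\mathfrak c\to0$ and $\lambda\to0$, the choice $\eta=\lambda/(1+4\lambda)$ satisfies*
$$\mathcal G(p_\eta,\lambda)\ge(1-o(1))\,\mathcal G^*(\lambda)-o(1).$$

To interpret part (a), let $\mathfrak c\to0$ and take $\varepsilon=\sqrt{\mathfrak c}$, so that $\alpha=2e^{-c_0/\mathfrak c}$. Up to this exponentially small error, tempered quasi-Bayes with $5+o(1)$ times the sample size matches the best possible guarantee. If $\lambda\to0$, the factor is $1+o(1)$.

There is no restriction on $\lambda\sqrt k$. In the scalar IV model, this quantity determines whether consistent inference is possible (Mikusheva and Sun, 2022). Corollary 1 applies on both sides of that boundary, and allows the number of parameters to grow.

### 4.2 Fixed Number of Moments

When $k$ is small, the proportional prior need not concentrate. A model-dependent factor is still available.

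**Theorem 3.** *Suppose there are $m_\theta\in\mathcal M_\theta(1)$, $\theta\in\Theta$, with $|m_\theta|\le K$ and $|m_\theta-m_{\tilde\theta}|\le Kd(\theta,\tilde\theta)$ in the norm of $\mathcal H$. For every $\pi$ and $\lambda>0$, let $\lambda^+=90K^2\lambda$ and $\eta=\lambda^+/(2+2\lambda^+)$. Then*
$$\mathcal G(p_\eta,\lambda^+)\ge\mathcal G^*(\lambda).$$

The condition holds for some $K$ when $\Theta$ is finite and the stacked covariance matrix is nonsingular. It also holds in linear IV with $k\ge p$: take a sufficiently large first stage $F$ of rank $p$, and note that $d(\theta,\tilde\theta)$ is bounded above and below by multiples of $|\theta-\tilde\theta|$.

No such factor exists for $\eta=1$, unless $d=0$ for $\pi$-almost all pairs. As $\lambda\to0$, the average untempered score at $m=\sqrt\lambda\,m_{\theta^*}$ converges to $\mathbb E_0\int\log p_1(\theta|g)\,d\pi(\theta)$. This is strictly negative by Jensen's inequality, while $\mathcal G^*(\lambda)\ge0$.

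**Related Optimality Results.** In homoskedastic linear IV, rotating the instruments leaves the problem unchanged. Chamberlain (2007) uses this invariance to derive minimax rules, while D. Andrews and Stock (2007) and Chioda and Jansson (2009) use it to study optimality with many instruments. The random-effects prior of Chamberlain and Imbens (2004) is the counterpart of the proportional prior in that model. A general covariance function has no such symmetry, and Theorem 1 takes the place of the invariance argument.

For nonlinear models, Newey and Windmeijer (2009) and Wang, Chan, and Ye (2025) analyze continuous updating with many weak moments when it is consistent. For settings without consistency, Kaji (2021) and Andrews and Mikusheva (2022b) give necessary conditions for optimality, and Fairall and Glinnan (2026) carry the diffuse-prior argument of AM to hierarchical models. We know of no earlier sharp minimax result for quasi-Bayes in these settings.

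Several ideas in our proofs come from other areas. Gaussian priors that concentrate on a constraint set underlie the bound of Pinsker (1980). Tempering is a standard way to obtain risk bounds for posteriors (Zhang, 2006). Theorem 1 is similar in spirit to the result of Lapidoth (1996) that a decoder designed for Gaussian noise keeps its rate under other noise of equal power. Its proof combines interpolation in the style of Guerra and Toninelli (2002) with an information bound on selection bias, as in Russo and Zou (2016).

## 5 Other Decision Problems

### 5.1 Set Estimation

Suppose the researcher reports a possibly randomized set $S\subseteq\Theta$, subject to the volume constraint $\mathbb E[\pi(S)|g]\le a$ for a given $a\in(0,1)$. Its guaranteed coverage is
$$\mathcal B(S,\lambda)=\inf_{\gamma\in\Gamma(\lambda)}\Pr\nolimits_\gamma\{\theta^*\in S\}.$$
Let $\mathcal B^*(\lambda,a)$ be the supremum of this guarantee over all such rules. Let $\beta(\lambda,a)$ be the highest coverage attainable under the proportional prior of strength $\lambda$.

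For $u>0$ and an independent $U\sim U[0,1]$, define
$$S_{a,u}=\{\theta:\ Q(\theta)+uU\le c(g)\},$$
where $c(g)$ is the largest number for which $\mathbb E[\pi(S_{a,u})|g]=a$. The random threshold keeps the rule from reacting to small differences in $Q$.

**Theorem 4.** *(a) For every model in Section 2.1, every $\pi$, $a$, and $u$, every $\varepsilon\in(0,1)$, and every $0<\lambda\le\varepsilon^2/128$,*
$$\mathcal B(S_{a,u},\lambda)\ge\beta((1-\varepsilon)\lambda,a)-8(\varepsilon u)^{-1/4}-\lambda u/2 .$$

*(b) Under the conditions of Theorem 2, $\mathcal B^*(\lambda,a)\le\beta((1+\varepsilon)\lambda,a)+\alpha$.*

*(c) If $\mathfrak c\to0$, $u\to\infty$, and $\lambda u\to0$, there is $\lambda^+=(1+o(1))\lambda$ such that, uniformly in $\pi$ and $a$,*
$$\mathcal B(S_{a,u},\lambda^+)\ge\mathcal B^*(\lambda,a)-o(1).$$

The set $S_{a,u}$ does not depend on $\lambda$. For example, $u=\log k$ works whenever $k\to\infty$ and $\lambda\log k\to0$. Coverage here is averaged over $\pi$ and guaranteed only at the stated strength, so these sets are not identification-robust confidence sets.

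### 5.2 Point Estimation

The preceding payoffs improve when $Q$ rises at any false parameter value, which is why a lower bound on $q_m$ suffices. Squared error lacks this property, so we now bound $q_m$ on both sides. Let $\Gamma(\lambda,\varepsilon)$ be the set of distributions under which $\theta^*\sim\pi$, $m\in\mathcal H$, and
$$|q_m(\theta)-\lambda d^2(\theta,\theta^*)|\le\varepsilon\lambda d^2(\theta,\theta^*)\quad\text{for all }\theta .$$
In homoskedastic IV with one endogenous regressor, this restricts only the concentration parameter. In other models it also restricts the shape of $q_m$.

**Theorem 5.** *Consider a sequence of models and priors with $\lambda\to0$, $\lambda^2k=O(1)$, $\varepsilon\to0$, and $\mathfrak c=o(\varepsilon)$. Let $\eta=\lambda/(1+\lambda)$. For any measurable target $r:\Theta\to[0,1]$, the maximum mean squared error of $\int r(\theta)p_\eta(\theta|g)\,d\pi(\theta)$ over $\Gamma(\lambda,\varepsilon)$ exceeds the minimax value by $o(1)$.*

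## 6 Tuning and Scope

Theorem 1 requires a lower bound on strength. Without one, the researcher can average over values of $\eta$. For $j\in\mathbb Z$, let $\lambda_j=2^j/\sqrt k$ and $\eta_j=\lambda_j/(2+2\lambda_j)$. Give weight $1/(4+4j^2)$ to $p_{\eta_j}$ and the remaining weight to the prior.

The resulting density $\bar p$ exceeds each weighted component. Hence, for every $\lambda>0$ and $m\in\mathcal M_{\theta^*}(\lambda)$, Theorem 1(b) and the monotonicity of $\Psi_{\theta^*}$ give
$$\mathbb E_m[\log\bar p(\theta^*|g)]\ge\mathcal I_{\theta^*}(\lambda/10)-\log(4+4j^2),\qquad j=\lfloor\log_2(\lambda\sqrt k)\rfloor .$$
We do not claim that this adaptive bound is sharp.

Three other limits should be kept in mind. First, we prove the sharp constant only as $\lambda\to0$. Second, our sequences with growing $k$ are sequences of limit experiments, and we do not study estimation of $\Sigma$ when $k$ grows with $n$. Third, for nonsmooth moments on a continuum, such as quantile IV, $\mathfrak c$ can be infinite and $\mathcal M_{\theta^*}(\lambda)$ can be empty. For such models the results apply after restricting $\Theta$ to a grid, using Lemma 1(a) or Theorem 3.

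## Appendix: Proofs

**Notation.** Given $\theta^*$, write $\Pi=\Pi_{\theta^*}$, $P=I-\Pi$, $\Delta_\theta=\Pi_\theta-\Pi$, $d=d(\theta,\theta^*)$, and $v_\theta=\Pi_\theta m$. Then
$$Q(\theta)-Q(\theta^*)=X_\theta+Y^m_\theta,\qquad X_\theta=\langle Z,\Delta_\theta Z\rangle,\qquad Y^m_\theta=q_m(\theta)+2\langle v_\theta,Z\rangle .$$
Under the proportional prior of strength $\ell$, we use the same $Z$ and replace $Y^m_\theta$ by
$$Y^\ell_\theta=\ell\,|\Pi_\theta P\zeta|^2+2\sqrt\ell\,\langle\Pi_\theta P\zeta,Z\rangle,\qquad \mathbb E[Y^\ell_\theta|Z]=\ell d^2 .$$
Put $W^\ell_\theta=\frac{\ell}{2(1+\ell)}(X_\theta+Y^\ell_\theta)$, so that $\mathcal I_{\theta^*}(\ell)=-\mathbb E\log\int e^{-W^\ell_\theta}d\pi$.

For each $s_j>0$, there is a plane on which $\Pi_\theta$ and $\Pi$ project onto two lines whose angle has sine $s_j$. These planes are orthogonal, and the projections agree on their orthogonal complement. On the $j$th plane, $\Delta_\theta^2=s_j^2I$.

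We write KL for Kullback–Leibler divergence and MI for mutual information. The map $f\mapsto\log\int e^fd\pi$ is convex, so for a random function $f$,
$$\mathbb E\log\int e^{f}d\pi\ge\log\int e^{\mathbb Ef}d\pi. \tag{1}$$

We also use two inequalities for a law $\nu$ on a Euclidean space with density $f$ relative to the standard normal law $\nu_0$. The logarithmic Sobolev inequality (Gross, 1975) states that $2\,\mathrm{KL}(\nu\|\nu_0)\le\mathbb E_\nu|\nabla\log f|^2$. The transportation inequality (Talagrand, 1996) provides a coupling of $V\sim\nu$ and $V_0\sim\nu_0$ with $\mathbb E|V-V_0|^2\le2\,\mathrm{KL}(\nu\|\nu_0)$.

**Lemma 2.** *Fix $\theta$ and $\theta^*$.*

*(a) For $0<\eta\le1/2$ and any mean with $m(\theta^*)=0$,*
$$\mathbb E\, e^{-\eta(Q(\theta)-Q(\theta^*))/2}\le\exp\{-\eta(1-\eta)q_m(\theta)/2+0.6\,\eta^2d^2\}.$$

*(b) For $\ell\le1/2$, $\ \mathbb E\, e^{W^\ell_\theta}\le e^{2\ell^2d^2}$.*

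*(c) Under the proportional prior with $\ell\le1$, let $y=(m+Z)/\sqrt{1+\ell}$. Then*
$$\mathbb E\exp\{-W^\ell_\theta/2+\ell^2|\Delta_\theta y|^2/36\}\le1.$$

**Proof of Lemma 2.** In canonical coordinates, the components of $g(\theta^*)$ and $g(\theta)$ are $x_j$ and $\rho_jx_j+s_jz_j+\mu_j$. Here the $x_j,z_j$ are independent standard normals and $\sum\mu_j^2=q_m(\theta)$. Gaussian integration shows that the expectation in (a) equals
$$\prod_j(1-\eta^2s_j^2)^{-1/2}\exp\Big\{-\frac{\eta(1-\eta)\mu_j^2}{2(1-\eta^2s_j^2)}\Big\}.$$
Part (a) follows because $(1-x)^{-1/2}\le e^{0.6x}$ on $[0,1/4]$.

The variable $y$ has precision $I+\ell\Pi$, and $W^\ell_\theta=\ell\langle y,\Delta_\theta y\rangle/2$. On the $j$th plane, $\det(I+2\ell\Pi-\ell\Pi_\theta)=1+\ell-2\ell^2s_j^2$. Hence $\mathbb Ee^{W^\ell_\theta}=\prod_j(1-2J(\ell)s_j^2)^{-1/2}$, which gives (b).

For (c), the matrix $M=I+\ell(\Pi+\Pi_\theta)/2\succeq I$ has determinant $1+\ell+x/4$ on the $j$th plane, where $x=\ell^2s_j^2\le1$. That plane contributes the factor
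$$\Big(\frac{1+\ell}{\det(M-xI/18)}\Big)^{1/2}\le\big[(1-x/18)^2(1+x/8)\big]^{-1/2}\le1 .$$
The last step uses $(1-x/9)(1+x/8)\ge1$. $\square$

**Proof of Theorem 1.** *Part (a).* Let $\ell=\lambda/(1+3\lambda)$, so that $\eta=\ell/(1+\ell)$. Paths are continuous and $\sup_\theta Q(\theta)$ is integrable. Both sides of the inequality are therefore continuous under weak convergence of $\pi$. We may thus assume that $\pi$ has finite support, and then that $\mathcal H$ is finite-dimensional.

For $t\in[0,1]$, let $c(t)=1-3\ell+\ell(t^2+2t)$, and define
$$H_t(\theta)=-\frac\eta2\big[X_\theta+2t\langle v_\theta,Z\rangle+c(t)q_m(\theta)\big],\qquad \psi(t)=\mathbb E\log\int e^{H_t}d\pi .$$
Then $\psi(1)=-\mathbb E_m\log p_\eta(\theta^*|g)$. Since $c(0)\lambda=\ell$, we have $c(0)q_m\ge\ell d^2$. Applying (1) conditionally on $Z$ gives
$$\psi(0)\le\mathbb E\log\int e^{-\eta(X_\theta+\ell d^2)/2}d\pi\le\mathbb E\log\int e^{-W^\ell_\theta}d\pi=-\mathcal I_{\theta^*}(\ell).$$
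It remains to show that $\psi'\le0$.

Fix $t$. Given $Z$, draw $\theta$ and $\tilde\theta$ independently from $w(\cdot|Z)\propto e^{H_t}\pi$. Define
$$\bar q=\mathbb E\,q_m(\theta),\qquad x=-\mathbb E\langle v_\theta,Z\rangle,\qquad R^2=2\,\mathrm{MI}(\theta;Z).$$
Then
$$\psi'(t)=\eta\,[x-\ell(t+1)\bar q]. \tag{2}$$

We first bound $R$. The gradient of $H_t(\theta)$ in $Z$ is $-\eta(\Delta_\theta Z+tv_\theta)$, and $\nabla\log w(\theta|Z)$ equals this gradient minus its conditional mean given $Z$. Apply the logarithmic Sobolev inequality to the law of $Z$ given $\theta$, and average over $\theta$. Since centering reduces second moments,
$$R^2\le\eta^2\,\mathbb E|\Delta_\theta Z+tv_\theta|^2 .$$
The transportation inequality, applied given $\theta$, yields a standard normal $Z_0$ independent of $\theta$ with $\mathbb E|Z-Z_0|^2\le R^2$. We have $\|\Delta_\theta\|\le1$ and $\mathbb E|\Delta_\theta Z_0|^2=2\mathbb Ed^2\le2\bar q/\lambda$. The triangle inequality now gives
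$$R\le\eta\big(\sqrt{2\bar q/\lambda}+R+t\sqrt{\bar q}\big).$$
Since $R$ is finite and $\eta/(1-\eta)=\ell$, this rearranges to
$$R\le\ell\big(\sqrt{2/\lambda}+t\big)\sqrt{\bar q}. \tag{3}$$

We next bound $x$. Gaussian integration by parts gives
$$x=\eta\,\mathbb E\big\langle v_\theta,\ (\Pi_\theta-\Pi_{\tilde\theta})Z+t(v_\theta-v_{\tilde\theta})\big\rangle .$$
Now $\Pi_\theta v_\theta=v_\theta$, and $\mathbb E\langle v_\theta,v_{\tilde\theta}\rangle=\mathbb E|\mathbb E[v_\theta|Z]|^2\ge0$. Therefore
$$(1+\eta)x\le\eta t\bar q+\eta\,\big|\mathbb E\langle\Pi_{\tilde\theta}v_\theta,Z\rangle\big| .$$
Conditional independence implies $\mathrm{MI}(\theta,\tilde\theta;Z)\le2\,\mathrm{MI}(\theta;Z)=R^2$. By the transportation inequality, $\mathbb E|\mathbb E[Z|\theta,\tilde\theta]|^2\le2R^2$. The Cauchy–Schwarz inequality then gives $|\mathbb E\langle\Pi_{\tilde\theta}v_\theta,Z\rangle|\le\sqrt{2\bar q}\,R$.

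Using (3), $\ell\le\lambda$, and $\eta/(1+\eta)=\ell/(1+2\ell)$, we obtain
$$x\le\frac{\ell\,\bar q}{1+2\ell}\Big[t(1+\sqrt2\,\ell)+2\sqrt\ell\Big]\le\ell(t+1)\bar q .$$
By (2), $\psi'\le0$, which proves (a).

*Part (b).* Here $\eta\le1/2$, and
$$\eta(1-\eta)\lambda-1.2\eta^2\ge\eta\lambda-1.2\eta^2(1+\lambda)=J(\lambda)/5 .$$
Concavity of the logarithm and Lemma 2(a) give the first inequality. Next, $\mathbb EW^\ell_\theta=J(\ell)d^2/2$, so (1) implies $\mathcal I_{\theta^*}(\ell)\le\Psi_{\theta^*}(J(\ell)/2)$. The second inequality follows from $J(\lambda/5)\le J(\lambda)/5$. $\square$

**Proof of Lemma 1.** In (a), $\mathcal T$ has at most $|\Theta|^2$ members, each of norm at most $1/d_{\min}$.

In (b), set $e=(\theta-\tilde\theta)/|\theta-\tilde\theta|$ and $\sigma=\sqrt k\,|\theta-\tilde\theta|/d(\theta,\tilde\theta)\le K$. The corresponding member of $\mathcal T$ is
$$\frac{\sigma}{\sqrt k}\int_0^1D\Pi_{\tilde\theta+t(\theta-\tilde\theta)}[e]\,dt\ (I-\Pi_{\tilde\theta}).$$
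This is a $C/\sqrt k$-Lipschitz function of $(\sigma,\theta,\tilde\theta,e)$, which ranges over a subset of a ball of radius $C$ in $\mathbb R^{3p+1}$. Here $C$ depends only on $K$. After enlarging $C$, we have $N(t)\le(1+C/(t\sqrt k))^{3p+1}$, and $N(t)=1$ for $t\ge C/\sqrt k$. Integration proves (b).

In (c), rescale so that $\|\Omega\|=1$, and put $b_\theta=(1,-\theta')'$ and $A_\theta=\Omega^{1/2}(b_\theta\otimes I_k)$. Then $\Pi_\theta=A_\theta(A_\theta'A_\theta)^{-1}A_\theta'$. The matrix $A_\theta$ is affine in $\theta$, with derivative of norm at most one and singular values bounded above and away from zero. This bounds the derivatives of $\Pi_\theta$.

The distance from $b_\theta$ to the line spanned by $b_{\tilde\theta}$ is at least $|\theta-\tilde\theta|/|b_{\tilde\theta}|$. Hence every unit vector in the range of $A_\theta$ lies at distance at least a constant times $|\theta-\tilde\theta|$ from the range of $A_{\tilde\theta}$. Summing squared distances over an orthonormal basis gives the bound on $d$. $\square$

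The next lemma constructs least favorable priors supported on $\mathcal H$.

**Lemma 3.** *Let $\varepsilon$, $\mathfrak c$, and $\alpha$ be as in Theorem 2, with $c_0$ sufficiently small, and let $\ell>0$. There are distributions $\gamma_N\in\Gamma(\ell,\varepsilon/2)$ such that, as $N\to\infty$:*

*(a) $\limsup \mathrm{MI}_{\gamma_N}(\theta^*;g)\le(\mathcal I(\ell)+h(\alpha))/(1-\alpha)$.*

*(b) In any decision problem with payoffs in $[0,1]$ that depend only on the action and $\theta^*$, the best expected payoff under $\gamma_N$ exceeds that under the proportional prior of strength $\ell$ by at most $\alpha+o(1)$.*

**Proof of Lemma 3.** We use Theorem 3.1 of Krahmer, Mendelson, and Rauhut (2014). Consider a set of matrices with Frobenius norms at most $F$, operator norms at most $R$, and Talagrand functional $\gamma_2$ for the operator norm. For a standard normal vector $\xi$ and $t>0$,
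$$\Pr\Big\{\sup_A\big||A\xi|^2-\mathbb E|A\xi|^2\big|\ge c_1(\gamma_2^2+\gamma_2F+FR)+t\Big\}\le2\exp\Big(-c_2\min\Big\{\frac{t^2}{R^2(\gamma_2+F)^2},\frac t{R^2}\Big\}\Big),$$
where $c_1,c_2$ are universal. Since the constants do not depend on dimension, the bound extends by projection to operators with values in $\mathcal H$.

Take a dense sequence in $\Theta$. Let $E_N$ project onto the sum of the ranges of $\Pi_\theta$ at its first $N$ points, so that $E_N\to I$ strongly. Apply the bound to $\{TE_N:T\in\mathcal T\}$. We may take $F=1$. Dudley's bound gives $\gamma_2\le C\mathfrak c$, and $0\in\mathcal T$ gives $R\le C\mathfrak c$.

The set $\mathcal T$ is totally bounded and its members have rank at most $k$. Hence $\|TE_N\|_{HS}\to1$ uniformly over nonzero $T\in\mathcal T$. For sufficiently small $c_0$ and all large $N$, the event
$$A_N=\big\{\,\big||TE_N\zeta|^2-1\big|\le\varepsilon/2\text{ for all nonzero }T\in\mathcal T\,\big\}$$
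therefore has probability at least $1-\alpha$, and $\alpha\le1/2$.

Let $\tilde\gamma_N$ be the law of $(\theta^*,m)$ when $\theta^*\sim\pi$ and $m=\sqrt\ell\,PE_N\zeta$. Let $\gamma_N$ be this law conditional on $A_N$. The event $A_N$ is independent of $\theta^*$, so $\gamma_N\in\Gamma(\ell,\varepsilon/2)$. The two laws differ by at most $\alpha$ in total variation, and the chain rule gives
$$(1-\alpha)\,\mathrm{MI}_{\gamma_N}(\theta^*;g)\le\mathrm{MI}(\theta^*;g,1_{A_N})\le\mathrm{MI}_{\tilde\gamma_N}(\theta^*;g)+h(\alpha). \tag{4}$$

It remains to compare $\tilde\gamma_N$ with the proportional prior. Apply the invertible map $L_N=(I+\ell E_N)^{-1/2}$ to the observation $m+Z$. Given $\theta^*$, the result is centered Gaussian with covariance $I+K_N$, where
$$K_N=\ell L_N(\Pi E_N\Pi-\Pi E_N-E_N\Pi)L_N\ \longrightarrow\ -\frac{\ell}{1+\ell}\,\Pi$$
in trace norm. The rank of $K_N$ is at most $2k$, and the spectrum of $I+K_N$ lies in $[(1+\ell)^{-1},1+\ell]$.

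These Gaussian laws, denoted $\nu_{N,\theta^*}$, thus converge in total variation to the law of $(m+Z)/\sqrt{1+\ell}$ under the proportional prior. Integrating over $\theta^*$ proves (b).

Their divergences from the white noise law $\nu_0$ are bounded and also converge. Moreover,
$$\mathrm{MI}_{\tilde\gamma_N}(\theta^*;g)=\int\mathrm{KL}(\nu_{N,\theta}\|\nu_0)\,d\pi(\theta)-\mathrm{KL}\Big(\int\nu_{N,\theta}\,d\pi(\theta)\,\Big\|\,\nu_0\Big).$$
Lower semicontinuity of the last divergence gives $\limsup\mathrm{MI}_{\tilde\gamma_N}(\theta^*;g)\le\mathcal I(\ell)$. Together with (4), this proves (a). $\square$

**Proof of Theorem 2.** Apply Lemma 3 with $\ell=(1+\varepsilon)\lambda$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, we have $\gamma_N\in\Gamma(\lambda)$. The expected score of any rule under $\gamma_N$ is at most $\mathrm{MI}_{\gamma_N}(\theta^*;g)$. Let $N\to\infty$. $\square$

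**Lemma 4.** *If $t\ge1$ and $0<t\ell\le1$, then $\mathcal I(t\ell)\le t^9\,\mathcal I(\ell)$.*

**Proof of Lemma 4.** We use a derivative identity analogous to that of Guo, Shamai, and Verdú (2005). Represent the variable in Lemma 2(c) as $y=PZ+(1+\ell)^{-1/2}\Pi Z$. Differentiating $W^\ell_\theta=\ell\langle y,\Delta_\theta y\rangle/2$ gives
$$\partial_\ell W^\ell_\theta=\frac{W^\ell_\theta}{\ell}-\frac{\ell}{2(1+\ell)}\langle\Delta_\theta y,\Pi y\rangle .$$
Let $\theta^*\sim\pi$, and let $\theta$ be a draw from the posterior. Differentiation under the expectation is justified by the finite moments of the supremum of a continuous Gaussian process. It gives $\mathcal I'(\ell)=\mathbb E\,\partial_\ell W^\ell_\theta$.

Given $y$, the pair $(\theta,\theta^*)$ is exchangeable. Hence $\mathbb EW^\ell_\theta=0$ and $-\mathbb E\langle\Delta_\theta y,\Pi y\rangle=\frac12\mathbb E|\Delta_\theta y|^2$, so
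$$\mathcal I'(\ell)=\frac{\ell}{4(1+\ell)}\,\mathbb E|\Delta_\theta y|^2 .$$

Now apply the variational inequality $\int f\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^fd\pi$, with $\nu$ the posterior and $f$ the exponent in Lemma 2(c). Taking expectations gives $\ell^2\,\mathbb E|\Delta_\theta y|^2/36\le\mathcal I(\ell)$. Thus $\mathcal I'(\ell)\le9\,\mathcal I(\ell)/\ell$ on $(0,1]$, and integration completes the proof. $\square$

**Proof of Corollary 1.** If $\lambda_1\le4/15$, then $\lambda^+/(1+3\lambda^+)=\lambda_1$. Otherwise $\lambda^+/5=\lambda_1$. In either case Theorem 1 gives $\mathcal G(p_\eta,\lambda^+)\ge\mathcal I(\lambda_1)$, and Theorem 2 proves (a).

For (b), take $\varepsilon=\sqrt{\mathfrak c}$. Theorem 1(a), Lemma 4, and Theorem 2 show that eventually
$$\mathcal G(p_\eta,\lambda)\ge[(1+3\lambda)(1+\varepsilon)]^{-9}\big[(1-\alpha)\mathcal G^*(\lambda)-h(\alpha)\big].\qquad\square$$

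**Proof of Theorem 3.** Given $\theta^*=\theta$, let $m=\pm\sqrt\lambda\,m_\theta$ with equal probabilities. This defines a member of $\Gamma(\lambda)$. Denote the resulting law of $g$ by $\nu_\theta$, and put $x=K^2\lambda$. We claim that
$$\mathrm{KL}(\nu_{\theta^*}\|\nu_\theta)\le9J(x)d^2. \tag{5}$$
Convexity of KL gives the bound $xd^2/2$, which proves (5) for $x\ge1$.

For $x<1$, let $f=\sqrt\lambda\,m_{\theta^*}$ and $\tilde f=\sqrt\lambda\,m_\theta$. Relative to white noise, the two laws have densities $L_f=e^{-|f|^2/2}\cosh\langle f,Z\rangle$ and $L_{\tilde f}\ge e^{-1/2}$. Also $\mathbb E[L_fL_{\tilde f}]=\cosh\langle f,\tilde f\rangle$. Bounding KL by the chi-squared divergence gives
$$\mathrm{KL}\le e^{1/2}\sum_{j\ge1}\frac{\|f^{\otimes2j}-\tilde f^{\otimes2j}\|^2}{(2j)!}\le e^{1/2}|f-\tilde f|^2\sum_{j\ge1}\frac{(2j)^2x^{2j-1}}{(2j)!}\le e^{3/2}x^2d^2 .$$
Since $J(x)\ge x^2/2$, this proves (5).

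By (1) and (5), the mutual information under this prior is at most $\int\Psi_\theta(9J(x))\,d\pi(\theta)$. The same is therefore true of $\mathcal G^*(\lambda)$. Finally, $J(90x)/10\ge9J(x)$, so the result follows from Theorem 1(b). $\square$

**Proof of Theorem 4.** *Part (a).* Set
$$\ell=(1-\varepsilon)\lambda,\qquad b=\varepsilon/32,\qquad \kappa=\varepsilon^2\lambda/64,\qquad \delta=(bu)^{-1/4}.$$
The claim is trivial if $\delta\ge1$, so assume $\delta<1$. Draw $(\theta^*,m)$ from any $\gamma\in\Gamma(\lambda)$. Couple this model with the proportional prior of strength $\ell$ by using the same $\theta^*$, $Z$, and $U$.

*Step 1: comparing the objectives.* Condition on $(\theta^*,m)$. Since $Y^m_\theta\sim N(q_m(\theta),4q_m(\theta))$,
$$\mathbb Ee^{-2bY^m_\theta}\le e^{-2b(1-4b)\lambda d^2}.$$
Put $t=2b(1+4b)\ell$, and note that $2t\le b$. Conditioning on $\zeta$ gives
$$\mathbb Ee^{2bY^\ell_\theta}=\prod_j(1-2ts_j^2)^{-1/2}\le e^{td^2/(1-2t)}\le e^{2b(1+6b)\ell d^2}.$$
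We have $(1-4b)-(1+6b)(1-\varepsilon)\ge\varepsilon-10b\ge\varepsilon/2$. The bound $z^+\le e^{bz}/b$ and the Cauchy–Schwarz inequality therefore give
$$\mathbb E(Y^\ell_\theta-Y^m_\theta)^+\le e^{-\kappa d^2}/b. \tag{6}$$

*Step 2: comparing coverage events.* Let $[z]$ denote $z$ truncated to $[0,1]$. Under mean $m$, the event $\theta^*\in S_{a,u}$ is equivalent to $V^m\le a$, where
$$V^m=\int\big[U-(X_\theta+Y^m_\theta)/u\big]\,d\pi(\theta).$$
Define $V^\ell$ in the same way, and let $A(\theta^*)=\int e^{-\kappa d^2}d\pi$. By (6),
$$\mathbb E[(V^m-V^\ell)^+|\theta^*]\le A(\theta^*)/(bu).$$
Markov's inequality gives
$$\Pr\{V^m-V^\ell>\delta a,\ A(\theta^*)\le a/\delta^2\}\le\frac1{bu\delta^3}=\delta. \tag{7}$$

*Step 3: large values of $A(\theta^*)$.* Let $\mathcal Z=\int e^{-W^\ell_\theta}d\pi$, the reciprocal of the exact posterior density at $\theta^*$. By Cauchy–Schwarz,
$$A(\theta^*)^2\le\mathcal Z\int e^{W^\ell_\theta-2\kappa d^2}d\pi .$$
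The condition on $\lambda$ ensures that $2\ell^2\le\kappa$. Lemma 2(b) then yields $\mathbb E[\mathcal Z^{-1}|\theta^*]\le1/A(\theta^*)$.

Bayes' rule and the volume constraint give $\mathbb E[\mathcal Z\,1\{V^\ell\le a\}]=a$. A second application of Cauchy–Schwarz gives
$$\Pr\{V^\ell\le a,\ A(\theta^*)>a/\delta^2\}\le(a\cdot\delta^2/a)^{1/2}=\delta. \tag{8}$$
Combining (7) and (8),
$$\Pr\{V^m\le a\}\ge\Pr\{V^\ell\le(1-\delta)a\}-2\delta. \tag{9}$$

*Step 4: coverage under the proportional prior.* Put $\eta=\ell/(1+\ell)$, and equip $\Theta\times[0,1]$ with the product of $\pi$ and Lebesgue measure. By the Neyman–Pearson lemma, the set $\{Q(\theta)+uU\le c\}$ maximizes the integral of $p_\eta(\theta|g)e^{-\eta uU/2}$ among randomized sets of no greater mass. This integrand lies between $e^{-\lambda u/2}p_\eta$ and $p_\eta$. Hence
$$\Pr\{V^\ell\le(1-\delta)a\}\ge e^{-\lambda u/2}\beta(\ell,(1-\delta)a)\ge\beta(\ell,a)-\delta-\lambda u/2 .$$
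The last step uses $\beta(\ell,(1-\delta)a)\ge(1-\delta)\beta(\ell,a)$, obtained by reporting the empty set with probability $\delta$. Since $3\delta\le8(\varepsilon u)^{-1/4}$, (9) proves (a).

*Parts (b) and (c).* Part (b) is Lemma 3(b) with $\ell=(1+\varepsilon)\lambda$. For (c), let $\varepsilon\to0$ slowly enough that $\mathfrak c/\varepsilon$, $\lambda/\varepsilon^2$, and $1/(\varepsilon u)$ all tend to zero. Apply (a) at $\lambda^+=\lambda(1+\varepsilon)/(1-\varepsilon)$ and (b) at $\lambda$. $\square$

**Proof of Theorem 5.** Fix $(\theta^*,m)$ satisfying the two-sided restriction. Couple this model with the proportional prior of strength $\lambda$ through $Z$, and put $W^m_\theta=\eta(X_\theta+Y^m_\theta)/2$. All bounds below are uniform in $\theta$, $\theta^*$, and $m$.

Both $Y^m_\theta-\lambda d^2$ and $Y^\lambda_\theta-\lambda d^2$ have second moments of order at most $\varepsilon^2\lambda^2d^4+\lambda d^2$. Since $d^2\le k$ and $\lambda^2k=O(1)$,
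$$\mathbb E(W^m_\theta-W^\lambda_\theta)^2=O(\varepsilon^2+\lambda).$$
Lemma 2(a), applied with $2\eta$, shows that $\mathbb Ee^{-2W^m_\theta}$ is bounded. Applied conditionally on $\zeta$, it also bounds $\mathbb Ee^{-2W^\lambda_\theta}$. Using $|e^{-x}-e^{-z}|\le(e^{-x}+e^{-z})|x-z|$, we obtain
$$\mathbb E\int\big|e^{-W^m_\theta}-e^{-W^\lambda_\theta}\big|\,d\pi\to0 .$$

Also $(\int e^{-W^\lambda_\theta}d\pi)^{-1}\le\int e^{W^\lambda_\theta}d\pi$, which has bounded expectation by Lemma 2(b). The total variation distance between the two posteriors therefore tends to zero in probability, as does the difference between their means of $r$.

It follows that, uniformly over $\Gamma(\lambda,\varepsilon)$, the risk of the tempered posterior mean is within $o(1)$ of the Bayes risk under the proportional prior. Since $\mathfrak c=o(\varepsilon)$, we have $\alpha\to0$. Estimators may be truncated to $[0,1]$ without increasing risk, so Lemma 3(b) with $\ell=\lambda$ shows that every estimator has maximum risk at least this Bayes risk minus $o(1)$. $\square$
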